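# Hard-Margin Active Linear Regression with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active linear regression from noisy queries, where a prediction counts as a mistake if it is off by more than $\varepsilon$. Known guarantees for this criterion require a linear model that fits every point of the pool. We allow an unknown number $k$ of points to have arbitrary values. For every pool of $n$ points in $\mathbb R^d$, two rounds with $\tilde O(d(\log n+\gamma^{-2})/\varepsilon^2)$ queries yield a regressor with at most $(1+\gamma)k$ mistakes, and one round suffices with $\tilde O(d\log n/(\gamma\varepsilon)^2)$ queries. We give nearly matching lower bounds for both. We also determine, up to logarithmic factors, the cost of mispredicting only a prescribed fraction of the pool when the model is misspecified everywhere.

## 1. Introduction

This paper concerns the hard-margin regression problem of Hazan & Karnin (2014). A designer holds a pool of $n$ feature vectors in $\mathbb R^d$, may take noisy measurements at points of her choice, and pays one unit for each point that she mispredicts by more than $\varepsilon$. If a linear function fits the whole pool, then $O(d\log n/\varepsilon^2)$ queries bring this loss to zero. All of them are made on a *volumetric spanner*, a set of $O(d)$ points that represents the others with small coefficients.

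The motivating application is a medical study in which a few volunteers are tested thoroughly on behalf of a population. In such a population some patients will not follow the model at all. The 0-1 loss suits this situation, since an atypical patient should cost one unit however atypical he is. The design does not suit it. One atypical volunteer can spoil every prediction, and testing him repeatedly only confirms his atypical value.

Formally, suppose the expected responses agree with a linear function except at $k$ points. The number, locations and values of these points are unknown, and they may be the most informative points of the pool. **Can we make only about $k$ mistakes, with about as many queries as when $k=0$?**

There are two obstacles. First, the guarantee is multiplicative on an arbitrary pool, so an additive error proportional to $n$, as uniform sampling gives, is too large. Second, the noise cannot be absorbed into the misfit of the model. Misfit is amplified by $\sqrt d$ in prediction, so that approach would require measuring at least $d$ points to accuracy $\varepsilon/\sqrt d$, at a cost of $d^2/\varepsilon^2$.

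Our main contribution is a positive answer. We obtain $(1+\gamma)k$ mistakes with a nearly optimal number of queries, without knowing $k$ and without bounds on the outliers or on the norm of the regressor. The remaining points may deviate from the model by order $\varepsilon/\sqrt d$. The number of distinct volunteers is nearly linear in $d$ and independent of $\varepsilon$. Our results concern query complexity: the final optimization is not efficient, and Section 6 shows that it cannot be in general.

### 1.1. Related work

**Experiment design:** Volumetric spanners are due to Hazan et al. (2013); see Bhaskara et al. (2023) for improved constructions. Hazan & Karnin (2014) treat an agnostic case in which misfit is measured by the largest residual $\lambda$. They obtain error $\tilde O(\sqrt d)\lambda+\varepsilon$ and show that such amplification is nearly unavoidable. The phenomenon was studied further by Du et al. (2020) and Lattimore et al. (2020). A single gross outlier makes a guarantee of this form vacuous. Up to logarithmic factors, that guarantee is the case $k=0$ of our Theorem 5.

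**Active learning:** Relative-error active regression from *exact* labels is well understood for $\ell_p$ losses (Chen & Price, 2019; Chen & Dereziński, 2021; Musco et al., 2022). The closest results concern the bounded Tukey loss. Musco et al. (2022) give an active algorithm for it whose query bound is at least quadratic in $d$. Jambulapati et al. (2024) construct sparsifiers of size about $d^{1+o(1)}$ from all the labels, under polynomial norm bounds. Even with exact labels, converting a Tukey guarantee to the 0-1 loss leaves an additive term $n\lambda^2/\varepsilon^2$ when the good points have residual $\lambda$. Code sparsification (Khanna et al., 2024) preserves a 0-1 loss, but with neither margin nor noise. We know of no earlier multiplicative guarantee for the hard-margin loss on arbitrary pools from nearly $d/\varepsilon^2$ noisy queries.

**Techniques:** Removing spanning sets repeatedly, and sampling later ones more sparsely, comes from graph sparsification (Nagamochi & Ibaraki, 1992; Fung et al., 2011). We also use the method of Lepski (1990), structural risk minimization (Vapnik, 2000), and the perceptron potential argument. Geometrically growing clusters appear in the sensitivity lower bounds of Musco et al. (2022). The one-cluster case of Lemma 4 is a coin-mixture bound of the kind studied by Lee & Valiant (2021).

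## 2. Preliminaries

The pool $\mathcal K$ is a list of $n$ vectors in $\mathbb R^d$, and $f:\mathcal K\to\mathbb R$ is arbitrary. Different entries may share a feature vector and have different values. A query at $x$ returns $f(x)+\xi$, where the noise is independent across queries and $\mathbf E e^{a\xi}\le e^{a^2/2}$ for all $a$. This includes unbiased responses in $[-1,1]$. For a list $P$ of pool points, let

$$L_t(w;P)=\#\{x\in P:\ |f(x)-\langle w,x\rangle|>t\}.$$

Write $L_t(w)=L_t(w;\mathcal K)$ and $\mathrm{OPT}_t=\min_{w\in\mathbb R^d}L_t(w)$. The *robust active linear regression* (robust ALR) problem asks for a $w$ with

$$L_\varepsilon(w)\le(1+\gamma)\,\mathrm{OPT}_\lambda. \tag{1}$$

An algorithm is *non-adaptive* if it chooses its queries, possibly at random, before seeing any answer. Throughout, $\varepsilon,\gamma,\delta\in(0,1]$ and

$$m=2d,\qquad J=\lceil\log_2(1+n/m)\rceil .$$

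The notation $\tilde O(X)$ hides a fixed power of $\log(2X/\delta)$. In particular it hides no power of $\log n$.

We first record the limits of what can be achieved. They hold already for $\lambda=0$, responses in $\{\pm1\}$ and pools in the unit ball. The proof is in Section 3.

**Theorem 1** (Query Complexity Lower Bound). *Let $\varepsilon\le1/6$, $\gamma\le1/400$ and $n\ge d/\gamma^3$. An algorithm that achieves (1) with probability at least $2/3$ on every instance needs $\Omega(d(J+\gamma^{-2})/\varepsilon^2)$ queries. A non-adaptive one needs $\Omega(dJ/(\gamma\varepsilon)^2)$.*

### 2.1. Layers of volumetric spanners

For a list $S$, let $M_S=\sum_{v\in S}vv^\top$, with pseudoinverse $M_S^+$.

**Definition 1.** *A sublist $S$ of $P$ is a volumetric spanner of $P$ if every $x\in P$ lies in the range of $M_S$ and satisfies $x^\top M_S^+x\le1$.*

We need spanners that use each entry at most once. The standard maximum-volume argument provides them (see Mikhalev & Oseledets, 2018).

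**Lemma 2.** *Every list $P$ of at least $m$ vectors has a volumetric spanner of size $m$.*

*Proof.* Work in the span of $P$, of dimension $r\le d$, and choose $S$ of size $m$ maximizing $\det M_S$. The claim is clear for $x\in S$. Otherwise put $M'=M_S+xx^\top$. Then

$$(m+1-r)\det M'=\sum_{v\in S\cup\{x\}}\det(M'-vv^\top)\le(m+1)\det M_S .$$

Hence $1+x^\top M_S^{-1}x=\det M'/\det M_S\le2$. □

For the upper bounds we pad the pool to size $m(2^J-1)$ with zero vectors of value zero, which changes no loss. Let $S_1$ be a spanner of $\mathcal K$ of size $m$, let $S_2$ be one of $\mathcal K\setminus S_1$, and so on. We call these *layers*. Each layer is a spanner for itself and all later layers. For $0\le j<J$, the *block* $P_j$ is the union of the layers $S_i$ with $2^j\le i<2^{j+1}$, so $|P_j|=m2^j$.

## 3. A lower bound for robust linear regression

Theorem 1 follows from the two lemmas below. In both, we assume its hypotheses, let $T$ bound the number of queries, and pad the pool to size $n$ with zeros. We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$, the chain rule, and the bound

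$$\mathrm{KL}\le\tfrac43(a-b)^2 \tag{2}$$

for $\pm1$ variables with means $a,b\in[-\frac12,\frac12]$.

**Lemma 3.** $T=\Omega(dJ/\varepsilon^2)$.

*Proof.* For $i\in[d]$ and $j\in[H]$, let the cluster $G_{i,j}$ consist of $4^j$ copies of $2^{-j}e_i$. There is room for $H=\Omega(J)$ levels. In the null scenario $f=0$, so a successful output has $|\langle w,x\rangle|\le\varepsilon$ everywhere.

In scenario $(i,j)$, let $f=3\varepsilon2^{j-l}$ on $G_{i,l}$ for $l\ge j$, and $f=0$ elsewhere. The regressor $3\varepsilon2^je_i$ shows that $\mathrm{OPT}_0<4^j/3$. An output that succeeds in the null scenario errs on all of $G_{i,j}$, and so fails here. The two transcripts therefore have total variation distance at least $1/3$.

If $T_{i,l}$ is the expected number of queries to $G_{i,l}$ in the null scenario, (2) gives

$$\tfrac29\le12\varepsilon^2\sum_{l\ge j}4^{j-l}T_{i,l}.$$

Summing over $i$ and $j$ yields $2dH/9\le16\varepsilon^2T$. □

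**Lemma 4.** *$T=\Omega(d/(\gamma\varepsilon)^2)$, and $T=\Omega(dJ/(\gamma\varepsilon)^2)$ for non-adaptive algorithms.*

*Proof.* Put $\theta=40\gamma\le1/10$. Now let $G_{i,j}$ consist of $N_j=\lceil\gamma^{-2}\rceil4^j$ copies of $\theta^je_i$. Since $n\ge d/\gamma^3$, there is again room for $H=\Omega(J)$ levels. Fix $j\in[H]$, draw $\sigma\in\{\pm1\}^d$ uniformly, and define $f$ as follows.

- On $G_{i,l}$ with $l<j$, it is zero.
- On each point of $G_{i,j}$, independently, it is $2\varepsilon\sigma_i$ with probability $\frac12+\theta$ and $-2\varepsilon\sigma_i$ otherwise.
- On $G_{i,l}$ with $l>j$, it is $2\varepsilon\sigma_i\theta^{l-j}$.

Let $Z_i$ count the points of $G_{i,j}$ with value $-2\varepsilon\sigma_i$, and let $E=\sum_{l<j}N_l\le N_j/3$. The regressor $u=2\varepsilon\theta^{-j}\sigma$ has $L_0(u)=\sum_i(E+Z_i)\le\frac43dN_j$.

Consider any $w$. If $|w_i|\theta^j<\varepsilon$, it errs on all of $G_{i,j}$. Otherwise it errs on the $E$ earlier points of coordinate $i$, and on every point of $G_{i,j}$ whose value has sign opposite to $w_i$. In both cases its loss on coordinate $i$ is at least

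$$E+Z_i+\theta N_j\mathbf 1\{\operatorname{sign}w_i\ne\sigma_i\}-2V_i,\qquad V_i=\big(Z_i-(1-\theta)N_j/2\big)_+ .$$

Also $\mathbf EV_i\le\mathbf E|Z_i-\mathbf EZ_i|\le\sqrt{N_j}/2$. Since $L_\varepsilon(w)\le(1+\gamma)L_0(u)$ with probability at least $2/3$, the expected fraction of wrong signs is at most

$$\frac13+\frac{4\gamma}{3\theta}+\frac1{\theta\sqrt{N_j}}\le\frac25 .$$

Let $\mathrm{TV}_i$ be the distance between the transcripts given $\sigma_i=1$ and given $\sigma_i=-1$. It follows that $\sum_i\mathrm{TV}_i\ge d/5$, and hence $\sum_i\mathrm{TV}_i^2\ge d/25$.

Given a history, compare the mean of the next answer under these two conditions. The means agree on other coordinates and on levels $l<j$. On $G_{i,l}$ with $l>j$ they differ by $4\varepsilon\theta^{l-j}$. For $x\in G_{i,j}$, the posterior log-odds of $f(x)>0$ differ by exactly as much as the prior log-odds, namely $2\ln\frac{1+2\theta}{1-2\theta}\le9\theta$. The logistic function is $\frac14$-Lipschitz, so the means differ by at most $9\varepsilon\theta$.

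Let $T_l$ be the expected number of queries at level $l$. Apply (2) in both directions, average, and sum over $i$. This gives

$$d\le O(\varepsilon^2\theta^2)\Big(T_j+\sum_{l>j}\theta^{2(l-j-1)}T_l\Big).$$

The bracket is at most $T$, which proves the first claim. For a non-adaptive algorithm the $T_l$ do not depend on $j$. The $H$ brackets then sum to at most $3T$, which proves the second. □

## 4. Our robust ALR solution

We prove two upper bounds, one for each part of Theorem 1.

**Theorem 5.** *Let $\Lambda=\ln(10dJ/(\gamma\delta))$. There is a two-round algorithm that, for every pool and every $f$, returns with probability at least $1-\delta$ a vector $w$ with*

$$L_\varepsilon(w)\le(1+\gamma)\,\mathrm{OPT}_{\varepsilon/(25\sqrt d)} .$$

*It makes $O(d\Lambda^2(J+\Lambda/\gamma^2)/\varepsilon^2)$ queries, at $O(d\Lambda(J+\Lambda/\gamma^2))$ distinct points.*

The one-round result covers residuals of every size. Put $\lambda_0=\varepsilon/(20\sqrt d)$ and

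$$\psi(r)=\min\{1,r^2/\varepsilon^2\}\,\mathbf 1\{|r|>\lambda_0\},\qquad \Psi(u;P)=\sum_{x\in P}\psi\big(f(x)-\langle u,x\rangle\big).$$

Write $\Psi(u)=\Psi(u;\mathcal K)$, and note that $\Psi(u;P)\le L_{\lambda_0}(u;P)$.

**Theorem 6.** *Let $\tau\ge0$, $\beta\in(0,1]$ and $\Lambda=\ln(10dJ/(\beta\gamma\delta))$. There is a non-adaptive algorithm making $O(dJ\Lambda^2/(\beta\gamma\varepsilon^2))$ queries whose output satisfies, with probability at least $1-\delta$,*

$$L_{\tau+\varepsilon}(w)\le\inf_{u\in\mathbb R^d}\big[(1+\gamma)L_\tau(u)+\beta\,\Psi(u)\big].$$

Taking $\tau=\lambda_0$ and $\beta=\gamma$, and running with $4\varepsilon/5$ and $\gamma/2$ in place of $\varepsilon$ and $\gamma$, gives the guarantee of Theorem 5 in one round with $\tilde O(dJ/(\gamma\varepsilon)^2)$ queries.

The idea is as follows. Suppose a block of $2^j$ layers contains $k_j$ outliers. A random layer from it contains about $b=k_j/2^j$ of them. Least squares on that layer averages the noise correctly for all later points, and the outliers move the fit only within a subspace of dimension $b$. The next block can therefore be learned within a class of complexity about $b$, in place of $d$. A sample of $\tilde O(d/\gamma^2)$ points then incurs excess loss about $\gamma2^jb=\gamma k_j$.

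This accounting fails when $b\ll1$, because even one free parameter would cost $\gamma2^j$. For those blocks we construct a single pilot regressor that is almost always right.

We use the parameters of Theorem 6 and set

$$\eta=\varepsilon/14,\qquad\alpha=\gamma/3,\qquad\kappa=10^{-6}\beta,$$

$$g=\lceil C_1\Lambda\rceil,\quad q=\lceil C_2d\Lambda m^2/\kappa^2\rceil,\quad t=\lceil C_3\Lambda/\varepsilon^2\rceil,\quad s=\lceil C_4m\Lambda/(\alpha\kappa)\rceil .$$

Here $C_1,\dots,C_4$ are sufficiently large absolute constants, chosen in this order. Note that $\ln(gq)=O(\Lambda)$. To *measure* a point is to average $t$ fresh queries at it. Finally, let

$$\Delta(w,h;P)=\#\{x\in P:\ |\langle w-h,x\rangle|>6\eta\}.$$

This quantity can be computed without queries, and for every $a\ge0$,

$$L_{a+6\eta}(w;P)\le L_a(h;P)+\Delta(w,h;P). \tag{3}$$

### 4.1. Constructing a pilot estimator

Write $j^-=\max\{j-1,0\}$, and let $\mathcal K_i$ be the union of the blocks $P_j$ with $j^-\ge i$. Thus $\mathcal K_0=\mathcal K$, and $\mathcal K_i=\bigcup_{j>i}P_j$ for $i\ge1$.

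**Algorithm 1** Pilot

1. From each block draw $g$ layers independently and uniformly. Call them its *guards*.
2. For each guard $S$, measure every $v\in S$ to get $y_v$, and set $\tilde w_S=M_S^+\sum_{v\in S}y_vv$.
3. For $x\in P_j\subseteq\mathcal K_i$, let $\mu_i(x)$ be a median of $\langle\tilde w_S,x\rangle$ over all guards of the blocks $i,\dots,j^-$.
4. For $0\le i\le J$, let $\mathcal C_i$ be the set of $w$ for which $|\langle w,x\rangle-\mu_i(x)|>3\eta$ at no more than $\kappa2^i$ points of $\mathcal K_i$.
5. Return any $w_0\in\bigcap_{l\ge i}\mathcal C_l$, where $i$ is the least index for which this set is nonempty.

The last step is well defined because $\mathcal C_J=\mathbb R^d$. The next lemma shows that a guard's fit can be repaired using few directions. Let $\nu_S=M_S^+\sum_{v\in S}(y_v-f(v))v$ be the noise in that fit.

**Lemma 7.** *Let $S$ be a guard, $Q$ a list of points from $S$ or later layers, and $u\in\mathbb R^d$. There are $D\subseteq S\cup Q$ with $|D|\le196\,\Psi(u;S)$ and $h\in\tilde w_S+M_S^+\operatorname{span}(D)$ such that*

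$$|\langle h-u,x\rangle|\le2\eta+|\langle\nu_S,x\rangle|\qquad\text{for all }x\in Q.$$

*Moreover, $\Pr[|\langle\nu_S,x\rangle|>\eta]\le2e^{-t\eta^2/2}$ for each fixed $x\in Q$.*

*Proof.* Write $M=M_S$. For $x\in Q$, the coefficients $a_v=v^\top M^+x$ satisfy $\sum_va_v^2=x^\top M^+x\le1$. The measurement errors are independent and sub-Gaussian with variance proxy $1/t$, so the tail bound follows.

Let $r_v=f(v)-\langle u,v\rangle$. Split $S$ into $B_1,B_2,B_3$ according to whether $|r_v|$ lies in $[0,\lambda_0]$, $(\lambda_0,\varepsilon]$ or $(\varepsilon,\infty)$. Put $z_l=M^+\sum_{v\in B_l}r_vv$. Since $x$ is in the range of $M$,

$$\langle\tilde w_S-u,x\rangle=\langle z_1+z_2+z_3+\nu_S,x\rangle .$$

By Cauchy–Schwarz, $|\langle z_1,x\rangle|\le\sqrt m\,\lambda_0\le\eta$. The vector $z_3$ lies in $M^+\operatorname{span}(B_3)$, and $|B_3|=\Psi(u;B_3)$.

Least squares is an orthogonal projection, so $z_2^\top Mz_2\le\sum_{v\in B_2}r_v^2=\varepsilon^2\Psi(u;B_2)$. Start from $z=z_2$. While some $x\in Q$ has $|\langle z,x\rangle|>\eta$, replace $z$ by $z-\langle z,x\rangle M^+x$. Each step lowers $z^\top Mz$ by

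$$\langle z,x\rangle^2(2-x^\top M^+x)>\eta^2 .$$

The process therefore stops within $196\,\Psi(u;B_2)$ steps. Let $D$ consist of $B_3$ and the points used, and take $h=\tilde w_S-z_3-(z_2-z)$. □

For the rest of Section 4 fix a comparator $u$, unknown to the algorithm. Let $i^*\in\{0,\dots,J\}$ be the least index such that $3920\,\Psi(u;P_j)\le2^j$ for all $i^*\le j<J$. By minimality,

$$2^{i^*}\le7840\,\Psi(u;P_{i^*-1})\qquad\text{if }i^*\ge1. \tag{4}$$

**Lemma 8.** *With probability at least $1-\delta/10$, we have $\Delta(w_0,u;\mathcal K_{i^*})\le2\kappa2^{i^*}$.*

*Proof.* Let $i\ge i^*$ and $x\in P_j\subseteq\mathcal K_i$. The median $\mu_i(x)$ is taken over $g\max\{1,j-i\}$ independent guards. By Markov's inequality, each has $196\,\Psi(u;S)<1$ with probability at least $0.95$, and then $D=\emptyset$ in Lemma 7. Including the noise, each guard predicts $\langle u,x\rangle$ within $3\eta$ with probability at least $0.9$. Hoeffding's inequality gives

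$$\Pr\big[|\mu_i(x)-\langle u,x\rangle|>3\eta\big]\le e^{-0.3g\max\{1,j-i\}} .$$

Summing over the blocks, the expected number of such points in $\mathcal K_i$ is at most $5m2^ie^{-0.3g}\le\kappa2^i\delta/(10J)$. By Markov's inequality and a union bound, with probability at least $1-\delta/10$ we have $u\in\mathcal C_i$ for all $i\ge i^*$.

On this event step 5 selects an index at most $i^*$, so $w_0\in\mathcal C_{i^*}$. Outside their two exceptional sets, $u$ and $w_0$ are both within $3\eta$ of $\mu_{i^*}$. □

### 4.2. The audit algorithm and its analysis

The next procedure takes a set $A$ of blocks to audit and chooses among the possible repairs.

**Algorithm 2** Audit$(A)$

1. For $j\in A$, draw a list $Q_j$ of $q$ independent uniform points of $P_j$. Then draw a list $R_j$ of $s$ independent uniform entries of $Q_j$.
2. Measure once each entry $x$ of $Q_j$ that occurs in $R_j$, obtaining $y_x$. Set
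$$\hat L_j(h)=\frac{|P_j|}{s}\,\#\{x\in R_j:\ |y_x-\langle h,x\rangle|>\tau+7\eta\}.$$
3. Set $b_j(w_0)=0$. For $h\ne w_0$, let $b_j(h)$ be the least $b\ge1$ such that $h\in\tilde w_S+M_S^+\operatorname{span}(D)$ for some guard $S$ of block $j^-$ and some $D\subseteq S\cup Q_j$ with $|D|\le b$. If there is none, set $b_j(h)=\infty$.
4. Over $w,h_0,\dots,h_{J-1}\in\mathbb R^d$ with $h_j=w_0$ for $j\notin A$, minimize
$$F=\sum_{j<J}\Delta(w,h_j;P_j)+\sum_{j\in A}\big(\hat L_j(h_j)+5\kappa2^jb_j(h_j)\big).$$
5. Return $w$.

A minimizer exists because $F$ takes finitely many values. Algorithms 1 and 2 together take at most $Jgm+|A|s$ measurements.

In the analysis we imagine that $Q_j$ and $R_j$ are drawn for every block and that every entry of $Q_j$ is measured. The events below then do not involve $A$, so $A$ may depend on the first round.

**Lemma 9.** *With probability at least $1-3\delta/10$, the following hold for every $j$.*

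*(a) If $\Delta(h,h';Q_j)=0$, then $\Delta(h,h';P_j)\le\kappa2^j$.*

*(b) For every $h$ with $\bar b=\max\{1,b_j(h)\}<\infty$,*

$$(1-\alpha)L_{\tau+8\eta}(h;P_j)-2\kappa2^j\bar b\ \le\ \hat L_j(h)\ \le\ (1+\alpha)L_{\tau+6\eta}(h;P_j)+3\kappa2^j\bar b .$$

*Proof.* We use the Vapnik–Chervonenkis theorem: for a class of VC dimension $V$, a sample of size $O(\zeta^{-2}(V\log(1/\zeta)+\log(1/\delta')))$ estimates all its probabilities within $\zeta\le1/2$, except with probability $\delta'$.

The sets $\{x:|af(x)-\langle h,x\rangle|>c\}$ are unions of two halfspaces in the coordinates $(x,f(x))$, so they have VC dimension $O(d)$. Except with probability $\delta/10$, every $Q_j$ therefore estimates all their densities in $P_j$ within $\kappa/m$. Taking $a=0$ gives (a).

Except with probability $\delta/10$, all measurements on all $Q_j$ are within $\eta$ of $f$. Let $p(h)$ be the fraction of $Q_j$ on which $|y_x-\langle h,x\rangle|>\tau+7\eta$. Taking $a=1$ gives

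$$L_{\tau+8\eta}(h;P_j)-\kappa2^j\le|P_j|\,p(h)\le L_{\tau+6\eta}(h;P_j)+\kappa2^j. \tag{5}$$

Now condition on everything except $R_j$, and let $b\ge1$. The set $\{h:b_j(h)\le b\}$ consists of $w_0$ and at most $g(m+q+1)^b$ affine spaces of dimension at most $b$. On each space, the set of entries counted by $p(h)$ is determined by $2q$ strict linear inequalities, so it has at most $(2q+1)^b$ possible values. In total there are $e^{O(b\Lambda)}$ such sets.

For one set, of density $p$ in $Q_j$ and $\hat p$ in $R_j$, Bernstein's inequality gives

$$|\hat p-p|\le\sqrt{2pz/s}+z/s\le\alpha p+2z/(\alpha s)$$

except with probability $2e^{-z}$. Take $z$ to be a large constant times $b\Lambda$, and a union bound over the sets, $b$ and $j$. By the choice of $s$, except with probability $\delta/10$,

$$\big|\hat L_j(h)-|P_j|\,p(h)\big|\le\alpha|P_j|\,p(h)+\kappa2^j\bar b$$

for all $j$ and $h$. Together with (5), this proves (b). □

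**Lemma 10.** *With probability at least $1-\delta/5$, every block has a vector $h_j^*$ with*

$$\Delta(u,h_j^*;Q_j)=0\qquad\text{and}\qquad2^jb_j(h_j^*)\le2^j+784\,\Psi(u;P_{j^-}).$$

*Proof.* By Markov's inequality, except with probability $J2^{-g}\le\delta/10$, every block $l$ has a guard with $\Psi(u;S)\le2\Psi(u;P_l)/2^l$.

The lists $Q_j$ are independent of the guards' noise. Hence, except with probability $2Jgq\,e^{-t\eta^2/2}\le\delta/10$, we have $|\langle\nu_S,x\rangle|\le\eta$ for all $j$, all guards $S$ of block $j^-$ and all $x\in Q_j$. Apply Lemma 7 to the good guard of block $j^-$ with $Q=Q_j$, and use $2^j\le2\cdot2^{j^-}$. □

Let $U$ be the total size of the blocks $P_j$ with $j\le i^*$ and $j\notin A$, with the convention that $U=0$ if $i^*=0$.

**Lemma 11.** *On the events of Lemmas 8–10, for every $A$ the output of Algorithm 2 satisfies*

$$L_{\tau+\varepsilon}(w)\le(1+\gamma)L_{\tau+6\eta}(w_0) \tag{6}$$

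*and*

$$L_{\tau+\varepsilon}(w)\le(1+\gamma)L_\tau(u)+\tfrac\beta2\Psi(u)+5U. \tag{7}$$

*Proof.* Let $(w,(h_j))$ be the minimizer, and let $(w',(h_j'))$ be any feasible tuple of finite cost. Write $b_j=b_j(h_j)$ and $b_j'=b_j(h_j')$. We claim that for every $j$,

$$(1-\alpha)L_{\tau+8\eta}(h_j;P_j)\le\hat L_j(h_j)-\hat L_j(h_j')+(1+\alpha)L_{\tau+6\eta}(h_j';P_j)+5\kappa2^j(b_j+b_j').$$

If $b_j=b_j'=0$, then $h_j=h_j'=w_0$ and the claim is immediate. This covers all $j\notin A$. Otherwise $\max\{1,b_j\}$ and $\max\{1,b_j'\}$ are both at most $b_j+b_j'$, and the claim follows from Lemma 9(b).

Add $\Delta(w,h_j;P_j)$ to both sides and sum over $j$. By (3), the identity $14\eta=\varepsilon$ and the minimality of $F$,

$$(1-\alpha)L_{\tau+\varepsilon}(w)\le\sum_j\Big[\Delta(w',h_j';P_j)+(1+\alpha)L_{\tau+6\eta}(h_j';P_j)+10\kappa2^jb_j'\Big]. \tag{8}$$

Since $(1+\alpha)/(1-\alpha)\le1+\gamma$, the choice $w'=h_j'=w_0$ gives (6).

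For (7), take $w'=u$. By (3), the right side of (8) is at most

$$(1+\alpha)L_\tau(u)+3\sum_j\Delta(u,h_j';P_j)+10\kappa\sum_j2^jb_j' .$$

If $i^*=0$, take every $h_j'=w_0$. By Lemma 8 the first sum is an integer at most $2\kappa<1$, so both sums vanish.

If $i^*\ge1$, take $h_j'=h_j^*$ for audited $j\le i^*$, and $h_j'=w_0$ otherwise. Lemmas 8, 9(a) and 10 give

$$\sum_j\Delta(u,h_j';P_j)\le4\kappa2^{i^*}+U,\qquad\sum_j2^jb_j'\le2^{i^*+1}+1568\,\Psi(u).$$

By (4), the last two terms then total at most $(32\cdot7840+15680)\kappa\Psi(u)+3U\le\frac\beta3\Psi(u)+3U$. Dividing by $1-\alpha\ge2/3$ proves (7). □

*Proof of Theorem 6.* Audit every block. Then $U=0$, and no query depends on an answer. The number of queries is at most $J(gm+s)t=O(dJ\Lambda^2/(\beta\gamma\varepsilon^2))$. Apply (7) to a fixed $u$ whose objective value has the same integer part as the infimum. This suffices because the loss is an integer. □

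### 4.3. Choosing the blocks to audit

A coarse check of the pilot identifies a short window of blocks, and it is enough to audit these. Set $\beta=\gamma$, $\tau=3\eta$, $c=10^{-5}$ and $W=\lceil\log_2(10^{11}m^2/\gamma)\rceil$.

**Algorithm 3** Two-round regression

1. Run Algorithm 1. In the same round, measure $\lceil C_5m\Lambda\rceil$ independent uniform points of each block, for a large constant $C_5$.
2. Flag a block if more than a $2c/m$ fraction of these measurements differ from the predictions of $w_0$ by more than $8\eta$.
3. Let $\hat\jmath$ be the largest flagged index, or $0$ if no block is flagged.
4. Return Audit$(\{j:|j-\hat\jmath|\le W\})$.

*Proof of Theorem 5.* Let $u$ attain $k=\mathrm{OPT}_{\lambda_0}$, so that $\Psi(u)\le k$ and $L_\tau(u)\le k$. We show that $L_{17\eta}(w)\le(1+2\gamma)k$. The theorem follows by running with $4\varepsilon/5$ and $\gamma/2$ in place of $\varepsilon$ and $\gamma$. The stated counts hold because $|A|=O(\Lambda)$.

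By the noise bound and the multiplicative Chernoff bound, except with probability $\delta/5$:

- every flagged block has $L_{7\eta}(w_0;P_j)\ge c2^j$;
- every other block has $L_{9\eta}(w_0;P_j)\le4c2^j$.

Assume this and the events of Lemmas 8–10. The total failure probability is below $\delta$. Since $\lambda_0\le\eta$, Lemma 8 and (3) give

$$L_{7\eta}(w_0;\mathcal K_{i^*})\le L_{\lambda_0}(u;\mathcal K_{i^*})+2\kappa2^{i^*}. \tag{9}$$

*Case 1: $i^*>\hat\jmath+W$.* We show that the pilot is already as good as $u$. Count all points in blocks up to $\hat\jmath$ as mistakes. Use the bound for unflagged blocks when $\hat\jmath<j\le i^*$, and (9) for the rest. This gives

$$L_{9\eta}(w_0)\le(2m2^{-W}+8c+2\kappa)2^{i^*}+L_{\lambda_0}(u;\mathcal K_{i^*}).$$

The first term is at most $10^{-4}2^{i^*}$, which by (4) is at most $L_{\lambda_0}(u;P_{i^*-1})$. That block is disjoint from $\mathcal K_{i^*}$, so $L_{9\eta}(w_0)\le k$. Now (6) proves the claim.

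*Case 2: $i^*\le\hat\jmath+W$.* By (7) it suffices to show that $U\le\gamma k/10$. Every block counted in $U$ has $j<\hat\jmath-W$. So if $U>0$, then $i^*\ge1$ and block $\hat\jmath$ is flagged. By (9) and (4),

$$c2^{\hat\jmath}\le L_{7\eta}(w_0)\le(2m+2\kappa)2^{i^*}+k\le24000\,mk .$$

Therefore $U\le m2^{\hat\jmath-W}\le2.4\cdot10^9\,m^2k\,2^{-W}\le\gamma k/10$. □

## 5. The Case of Large Misspecification

Theorem 5 lets the good points deviate from the model by order $\varepsilon/\sqrt d$. Beyond that scale, up to logarithms, Hazan & Karnin (2014, Theorem 12) show that predicting every point can require querying essentially the whole pool. The 0-1 loss lets us ask how many points this obstruction affects. The next two theorems answer the question up to logarithmic factors, for constant $\gamma$.

**Theorem 12.** *Let $0<\lambda\le\varepsilon/2$ and $\rho\in(0,1]$. A non-adaptive algorithm with*

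$$\tilde O\left(\frac{dJ}{\gamma\varepsilon^2}\Big(\frac1\gamma+\frac{\lambda^2}{\rho\varepsilon^2}\Big)\right)$$

*queries achieves $L_\varepsilon(w)\le(1+\gamma)\mathrm{OPT}_\lambda+\rho n$ with probability at least $1-\delta$.*

**Theorem 13.** *Let $\varepsilon\le1/6$, $\lambda\le\varepsilon/2$, $0<\rho\le1/400$ and $d\lambda^2\ge1500\,\varepsilon^2\ln(200d/\rho)$. There is a pool size $n\le d/\rho$ such that any algorithm achieving $L_\varepsilon(w)\le\rho n$ with probability at least $2/3$ whenever $\mathrm{OPT}_\lambda=0$ needs*

$$\Omega\left(\frac{d\lambda^2}{\rho\,\varepsilon^4\ln(d/\rho)}\right)$$

*queries, even with responses in $\{\pm1\}$.*

### 5.1. An algorithm for large misspecification

*Proof of Theorem 12.* Apply Theorem 6 with $\varepsilon/2$ and $\gamma/2$ in place of $\varepsilon$ and $\gamma$, with $\tau=\lambda$, and with $\beta=\min\{\gamma/2,\rho\varepsilon^2/(4\lambda^2)\}$. A minimizer $u$ of $L_\lambda$ then has $\Psi(u)\le\mathrm{OPT}_\lambda+4n\lambda^2/\varepsilon^2$, and the claim follows. □

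### 5.2. Query complexity lower bound

We use the random hypercube pool of Hazan & Karnin (2014), planting many points where they plant one.

*Proof of Theorem 13.* Put $p=4\rho$ and

$$n=\left\lfloor\frac{d\lambda^2}{108\,\rho\,\varepsilon^2\ln(200d/\rho)}\right\rfloor .$$

Then $n\le d/\rho$ and $pn\ge50$. Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put each index in a set $B$ independently with probability $p$, and let $f(x_l)=3\varepsilon\,\mathbf 1\{l\in B\}$. By Chebyshev's inequality, $pn/2\le|B|\le3pn/2$ with probability at least $0.92$.

Fix such a $B$ and let $u=3\varepsilon\sum_{i\in B}x_i$. Given $x_l$, the residual of $u$ at $x_l$ is a sum of at most $d|B|$ independent symmetric terms $\pm3\varepsilon/d$. Its absolute value exceeds $\lambda$ with probability at most

$$2\exp\big(-d\lambda^2/(18\varepsilon^2|B|)\big)\le1/(100n).$$

So with probability at least $0.91$, the size bounds hold and $\mathrm{OPT}_\lambda=0$.

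Let $\hat B=\{l:\langle w,x_l\rangle>3\varepsilon/2\}$, replaced by the empty set if it has more than $2pn$ elements. With probability at least $0.91\cdot\frac23>\frac12$, the size bounds hold and the algorithm makes at most $pn/4$ mistakes. In that event no replacement occurs and $|\hat B\cap B|\ge pn/4$. Consequently

$$\sum_l\Pr[l\in\hat B\mid l\in B]\ge\frac n8,\qquad\sum_l\Pr[l\in\hat B\mid l\notin B]\le\frac{2pn}{1-p}\le\frac n{40}.$$

Let $\mathrm{TV}_l$ be the distance between the transcripts given $l\notin B$ and given $l\in B$. Then $\sum_l\mathrm{TV}_l\ge n/10$.

Let $T$ bound the number of queries, and let $T_l$ count those at $x_l$. Conditioning on the pool and on the rest of $B$, inequality (2) and Pinsker's inequality give $\mathrm{TV}_l^2\le6\varepsilon^2\,\mathbf E[T_l\mid l\notin B]$. Summing over $l$ yields $n/100\le6\varepsilon^2T/(1-p)$, so $T=\Omega(n/\varepsilon^2)$. □

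## 6. Conclusions and Open Questions

Up to logarithmic factors, the query budget for hard-margin regression under an exact model also suffices to come within any fixed factor of the optimal 0-1 loss, on every pool. As that factor approaches one, a second round turns the product of $\log n$ and $\gamma^{-2}$ into their sum. Misspecification below order $\varepsilon/\sqrt d$ costs nothing. Above that scale, the same budget mispredicts a fraction of about $\lambda^2/\varepsilon^2$ of the pool in the worst case.

Our estimators use exhaustive optimization, and for small $\gamma$ no polynomial-time method exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, take a graph $(V,E)$. For each vertex $v$, include $\deg v$ copies of $e_v$ with value $1$ and as many with value $-1$. For each edge $vv'$, include $e_v+e_{v'}$ with value $0$. At any margin up to $1/4$, rounding $w$ to signs does not increase its loss, and a sign vector has loss $3|E|$ minus the size of its cut. Thus (1) gives a $(1-6\gamma)$-approximation to Max-Cut, and any fixed ratio above $16/17$ is NP-hard (Håstad, 2001).

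It remains open which approximation factors can be attained in polynomial time with these query bounds, and whether the powers of $\Lambda$ can be removed. We also do not know the optimal dependence on $\gamma$ in Theorem 12.
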